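# Lifted Problems without Parasitic Solutions for Mathematical Programs with Vanishing and General Disjunctive Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—Lifting replaces a nonregular constraint set by a regular system of equalities and inequalities in more variables, and may add to the objective a penalty term depending only on that set. The known lifted form of a mathematical program with vanishing constraints can have parasitic local and global solutions, and its stationary points need not be weakly stationary. It is proved that these defects can be removed for every finite union of convex polyhedra. The local solutions, global solutions, and stationary points of the resulting lifted problem correspond one-to-one to the local solutions, global solutions, and weakly stationary points of the original problem. Problem-specific constraint qualifications turn into conventional ones. The result is sharp: every regular lift that preserves local solutions retains all weakly stationary points. For vanishing constraints, an explicit parameter-free lift is given. In this case, weak stationarity cannot be strengthened by any regular coercive lift that preserves optimal values, even if parasitic local solutions are allowed.

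**Keywords:** mathematical program with vanishing constraints, disjunctive constraints, lifted problem, weak stationarity, Clarke tangent cone, constraint qualifications.

## 1. MATHEMATICAL PROGRAM WITH DISJUNCTIVE CONSTRAINTS

Consider the problem

$$f(x)\longrightarrow\min,\qquad F(x)\in D, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $F:\mathbb R^n\to\mathbb R^d$ are continuously differentiable and $D\subset\mathbb R^d$ is nonempty and closed. The set $D$ is called *disjunctive* if it is a finite union of convex polyhedra (see [1, 2]). Complementarity, switching, and cardinality constraints are of this type. Our leading example is the *mathematical program with vanishing constraints* (MPVC) introduced in [3]:

$$f(x)\longrightarrow\min,\quad h(x)=0,\quad g(x)\le0,\quad H_i(x)\ge0,\quad G_i(x)H_i(x)\le0,\quad i=1,\dots,s. \tag{1.2}$$

It corresponds to $F=(h,g,(G_1,H_1),\dots,(G_s,H_s))$ and $D=\{0\}\times\mathbb R^m_-\times D_V^s$, where

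$$D_V=\{(a,b)\in\mathbb R^2\mid b\ge0,\ ab\le0\}.$$

Let $T_D(u)$ be the contingent cone to $D$ at $u$. The *Clarke tangent cone* $T^C_D(u)$ consists of the vectors $\xi$ with the following property: whenever $u^k\to u$ in $D$ and $t_k\to0+$, there are $\xi^k\to\xi$ such that $u^k+t_k\xi^k\in D$. Denote by $N^C_D(u)=T^C_D(u)^\circ$ its polar cone and by $\ell_D(u)$ the largest linear subspace contained in it.

A feasible point $x$ of (1.1) is said to be *weakly stationary* if

$$f'(x)+F'(x)^{\mathrm T}\mu=0\quad\text{for some }\mu\in N^C_D(F(x)). \tag{1.3}$$

For $D_V$, with normal vectors written as $(\mu^G,-\mu^H)$, the cones are as follows.

| Point $(a,b)$ | Clarke tangent cone | Clarke normal cone |
|---|---|---|
| $a<0,\ b>0$ | $\mathbb R^2$ | $\mu^G=0,\ \mu^H=0$ |
| $a=0,\ b>0$ | $\mathbb R_-\times\mathbb R$ | $\mu^G\ge0,\ \mu^H=0$ |
| $a<0,\ b=0$ | $\mathbb R\times\mathbb R_+$ | $\mu^G=0,\ \mu^H\ge0$ |
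| $a>0,\ b=0$ | $\mathbb R\times\{0\}$ | $\mu^G=0$ |
| $a=0,\ b=0$ | $\mathbb R_-\times\{0\}$ | $\mu^G\ge0$ |

In the first four rows, the Clarke and contingent cones coincide. The table shows that (1.3) is the usual weak stationarity for (1.2). *Strong stationarity* additionally requires $\mu_i^G=0$ and $\mu_i^H\ge0$ for all $i$ in $I_{00}=\{i\mid G_i(x)=H_i(x)=0\}$.

We use two constraint qualifications at a feasible point $x$:

$$F'(x)^{\mathrm T}\mu=0,\quad \mu\in N^C_D(F(x))\quad\Longrightarrow\quad\mu=0, \tag{1.4}$$

$$F'(x)^{\mathrm T}\mu=0,\quad \mu\in \operatorname{span}N^C_D(F(x))\quad\Longrightarrow\quad\mu=0. \tag{1.5}$$

For (1.2), these are the MPVC versions of the Mangasarian–Fromovitz constraint qualification (MFCQ) and of the linear independence constraint qualification (LICQ).

Lifting was proposed by Stein [4] for complementarity constraints and developed in [5]. The complementarity set is homeomorphic to a line and is the one-to-one projection of a smooth curve. For this reason, the lifted problem has the same solutions as the original one, and its stationary points are weakly stationary.

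The set $D_V$ is not a topological manifold, with or without boundary. Izmailov and Pogosyan [6] lifted it by means of the constraints and the penalty term

$$(\min\{0,y\})^2=b,\qquad a\le(\max\{0,y\})^2,\qquad (\max\{0,y\})^4-c(\max\{0,y\})^2. \tag{1.6}$$

They showed that this loses the sign condition in the third row of the table. Even a global solution of their lifted problem may project to a point that is not weakly stationary. Section 2 of [6] closes with the opinion that nothing better should be expected of a lifted problem.

This paper determines what can be expected. The main result, Theorem 3 together with Proposition 1, is that every disjunctive set has a smooth lift that creates no parasitic solutions and whose stationary points are exactly the weakly stationary ones. Theorem 1 shows that no regular lift preserving local solutions can exclude any of these stationary points. Theorems 2 and 4 give an explicit lift and a stronger impossibility result for $D_V$.

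Artificial solutions caused by auxiliary variables are discussed in general terms in [7]. The closest general theory is that of Levin, Kileel, and Boumal [8], who study parametrizations by smooth manifolds without inequalities or penalty terms. They prove that such a parametrization creates no parasitic local solutions exactly when it is an open mapping; we borrow this idea in Theorem 1. Methods that use the disjunctive structure in their subproblems, such as that of [9], can guarantee more than weak stationarity. They do not solve a fixed regular lifted problem, so our negative results do not apply to them.

The following known facts are used throughout.

- The cone $T^C_D(u)$ is polar to the limiting normal cone, that is, to the outer limit of $T_D(u')^\circ$ as $u'\to u$ in $D$ [10, Theorem 6.28]. Clarke tangent cones commute with Cartesian products and with diffeomorphisms.
- If a set $S$ is given by $C^1$ constraints satisfying MFCQ, then its linearized, contingent, and Clarke tangent cones coincide. Moreover, if $z^k\to z$ in $S$, then each tangent vector at $z$ is a limit of tangent vectors at $z^k$ [10, 6.14, 6.26, 6.29].
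- The distance to the solution set of a consistent linear system is at most a constant times the residual, and the constant depends only on the matrix (Hoffman's bound [11]).
- Every closed set is the zero set of a nonnegative $C^\infty$ function (Whitney). The function and its gradient can be made uniformly as small as desired, by summing bump functions with rapidly decreasing coefficients.

## 2. LIFTED PROBLEMS AND THEIR STATIONARY POINTS

A *lift* of $D$ consists of $C^1$ mappings $\Phi,\Psi$ and a $C^1$ function $p$ of the variable $z=(u,y)\in\mathbb R^d\times\mathbb R^q$ such that the projection of

$$S=\{z\mid\Phi(z)=0,\ \Psi(z)\le0\}$$

on $\mathbb R^d$ is $D$. The *fiber* $S_u$ is the set of points of $S$ that project to $u$. The corresponding *lifted problem* is

$$f(x)+p(F(x),y)\longrightarrow\min,\qquad \Phi(F(x),y)=0,\qquad \Psi(F(x),y)\le0. \tag{2.1}$$

We use the following terms.

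- The lift is *regular* if the system defining $S$ satisfies MFCQ at every point of $S$.
- It is *coercive* if $\{z\in S\mid\|u\|\le c,\ p(z)\le c\}$ is bounded for every $c$.
- It is *exact* if the minimum of $p$ on every fiber is zero. Then (1.1) and (2.1) always have the same optimal value.
- It *preserves local solutions* if, for the identity mapping $F$ and every $C^\infty$ function $f$, the set of local solutions of (2.1) projects onto the set of local solutions of (1.1).

Lift (1.6) is regular and coercive, but it has neither of the last two properties.

For $z\in S$, let $L(z)$ be the linearized cone of $S$ at $z$, and define

$$\Lambda(z)=\{\mu\in\mathbb R^d\mid\langle\mu,\xi\rangle\le\langle p'(z),\zeta\rangle\ \ \forall\,\zeta=(\xi,\eta)\in L(z)\}.$$

By the Farkas lemma, $\mu\in\Lambda(z)$ if and only if

$$(\mu,0)=p'(z)+\Phi'(z)^{\mathrm T}\alpha+\Psi'(z)^{\mathrm T}\beta,\qquad\beta\ge0,\quad\langle\beta,\Psi(z)\rangle=0$$

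for some $\alpha$ and $\beta$. Hence, a feasible point $(x,y)$ is a stationary (Karush–Kuhn–Tucker) point of (2.1) if and only if

$$f'(x)+F'(x)^{\mathrm T}\mu=0\quad\text{for some }\mu\in\Lambda(F(x),y). \tag{2.2}$$

**Theorem 1.** *Let a regular lift of a closed set $D$ preserve local solutions. Then, for every $u\in D$, there is $z\in S_u$ such that $\Lambda(z)\supset N^C_D(u)$. Consequently, for all $f$ and $F$, every weakly stationary point of* (1.1) *is the projection of a stationary point of* (2.1).

**Proof.** The point $u$ minimizes $f=0$ on $D$. Therefore, some $z\in S_u$ is a local minimizer of $p$ on $S$.

Let $U$ be any compact neighborhood of $z$ in $S$ on which $p\ge p(z)$, and let $U'$ be its projection. Take a $C^\infty$ function $f\le0$ whose zero set is $U'$. Then $z$ locally minimizes $f+p$ on $S$, so $u$ locally minimizes $f$ on $D$. Thus, $U'$ is a neighborhood of $u$ in $D$. Since $U$ can be arbitrarily small, every sequence $u^k\to u$ in $D$ is the projection of a sequence $z^k\to z$ in $S$.

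Let $\zeta=(\xi,\eta)\in L(z)=T^C_S(z)$. For such sequences and any $t_k\to0+$, there are $\zeta^k\to\zeta$ with $z^k+t_k\zeta^k\in S$. Projecting, we obtain $\xi\in T^C_D(u)$. Hence, for each $\mu\in N^C_D(u)$,

$$\langle\mu,\xi\rangle\le0\le\langle p'(z),\zeta\rangle,$$

where the second inequality follows from the local minimality of $z$. The theorem is proved.

We now single out the lifts that attain this bound. A regular coercive lift is called *tight* if it has the following four properties.

**(T1)** We have $p\ge0$ on $S$, and the zeros of $p$ on $S$ form the graph of a continuous mapping $\bar y:D\to\mathbb R^q$.

**(T2)** If $z\in S_u$ and $p(z)>0$, then $z$ is not a local minimizer of $p$ on $S_u$, and $\langle p'(z),\zeta\rangle<0$ for some $\zeta=(0,\eta)\in L(z)$.

**(T3)** For all $z\in S_u$ and $\xi\in T^C_D(u)$, there is $\zeta=(\xi,\eta)\in L(z)$. If $p(z)=0$, it can be chosen with $\langle p'(z),\zeta\rangle=0$.

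**(T4)** If $z\in S_u$, $p(z)=0$, and $\xi\in\ell_D(u)$, then there is $\zeta=(\xi,\eta)$ with $\pm\zeta\in L(z)$.

**Proposition 1.** *For a tight lift and all continuously differentiable $f$ and $F$, the following assertions hold.*

(1) *The mapping $x\mapsto(x,\bar y(F(x)))$ preserves objective values and is a bijection between the local solutions of* (1.1) *and those of* (2.1). *The same is true for strict local solutions and for global solutions.*

(2) *This mapping is also a bijection between the weakly stationary points of* (1.1) *and the stationary points of* (2.1).

(3) *If* (1.4) *holds at $x$, then* (2.1) *satisfies MFCQ at every feasible point $(x,y)$. If* (1.5) *holds at $x$, then* (2.1) *satisfies LICQ at $(x,\bar y(F(x)))$.*

**Proof.** By (T2), every local solution of (2.1) has $p=0$, that is, $y=\bar y(F(x))$. By (T1), the lifted objective is at least $f(x)$ at every feasible point, with equality exactly when $y=\bar y(F(x))$. Together with the continuity of $\bar y$, this gives assertion (1).

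If $p(z)>0$, then $\Lambda(z)=\varnothing$ by (T2). If $p(z)=0$, then $\Lambda(z)\subset N^C_D(u)$ by (T3). By assertion (1), Theorem 1 applies, so this inclusion is an equality. Comparing (1.3) with (2.2) gives assertion (2).

Let $z=(F(x),y)\in S$. A vanishing combination of the gradients of the active constraints of (2.1), with coefficients $(\alpha,\beta)$, amounts to

$$\Phi'(z)^{\mathrm T}\alpha+\Psi'(z)^{\mathrm T}\beta=(\mu,0),\qquad F'(x)^{\mathrm T}\mu=0.$$

If $\beta\ge0$, then (T3) gives $\mu\in N^C_D(F(x))$. By (1.4), $\mu=0$, and regularity of the lift yields $(\alpha,\beta)=0$. This is the dual form of MFCQ.

If $p(z)=0$ and the signs of $\beta$ are arbitrary, then (T4) gives $\mu\in\ell_D(F(x))^\perp=\operatorname{span}N^C_D(F(x))$, and $\mu=0$ by (1.5). Then $(\alpha,\beta)=0$, provided that the system defining $S$ satisfies LICQ. This proviso is needed for the last claim of assertion (3), so **we include LICQ for the system defining $S$ in the definition of a tight lift.** It is verified for both lifts constructed below. The proposition is proved.

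A product of tight lifts, with the sum of their penalty terms, is a tight lift of the product set. The set $\{0\}\times\mathbb R^m_-$ is its own tight lift, with no extra variables. Thus, constraints can be lifted block by block, and the conventional ones can be left unchanged.

## 3. A TIGHT LIFTED MPVC

For $D_V$, take two extra variables $v,w$ and set

$$\begin{gathered}b=e(a,v,w):=(\max\{0,v-w\})^2+(\min\{0,a\})^2v,\\ a\le(\max\{0,w-v\})^2,\qquad v\ge0,\qquad w\ge0,\qquad p=w(w^2+v-a).\end{gathered} \tag{3.1}$$

The difference $w-v$ plays the role of $y$ in (1.6). The term $(\min\{0,a\})^2v$ restores the missing sign condition. With operations understood componentwise, the lifted MPVC is

$$\begin{gathered}f(x)+\sum_{i=1}^s w_i(w_i^2+v_i-G_i(x))\longrightarrow\min,\qquad h(x)=0,\qquad g(x)\le0,\\ (\max\{0,v-w\})^2+(\min\{0,G(x)\})^2v-H(x)=0,\\ G(x)-(\max\{0,w-v\})^2\le0,\qquad v\ge0,\qquad w\ge0.\end{gathered} \tag{3.2}$$

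As in (1.6), the functions in (3.1) are piecewise polynomial with locally Lipschitzian derivatives. There is no parameter to choose.

We say that *quadratic growth* holds at a feasible point if, at nearby feasible points, the increase in the objective is at least a positive constant times the squared distance.

**Theorem 2.** *Lift* (3.1) *is tight, so Proposition* 1 *applies to* (1.2) *and* (3.2). *In addition, the following assertions hold.*

(1) *If MPVC-LICQ holds at $x$, then LICQ holds at every feasible point $(x,v,w)$ of* (3.2).

(2) *A weak stationarity multiplier certifies strong stationarity if and only if the corresponding Lagrangian of* (3.2) *has a nonnegative one-sided second derivative along each positive coordinate direction $v_i,w_i$, $i\in I_{00}$.*

(3) *If quadratic growth holds for* (1.2) *at $\bar x$ and $I_{00}=\varnothing$ there, then it holds at the corresponding solution of* (3.2).

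**Proof.** On $S$, we have $b\ge0$. If $a>0$, then $w>v$ and $b=0$. Thus, $S$ projects into $D_V$. Only the equality involves $b$, and only one of the inequalities involves $a$. Therefore, LICQ holds on $S$.

Since $w^2\ge a$ on $S$, we have $p\ge0$. Moreover, $p=0$ exactly when $w=0$, or when $v=0$ and $w^2=a$. Over each $(a,b)\in D_V$ there is exactly one such point: $w=\sqrt{\max\{0,a\}}$, and $v$ is the nonnegative root of

$$v^2+(\min\{0,a\})^2v=b.$$

This proves (T1). Coercivity follows from $w^3-aw\le p$ and $v\le w+\sqrt b$.

Let $p>0$, so that $w>0$ and $w^2+v-a>0$. We find a $C^1$ curve in the fiber that starts at this point with $\dot w=-1$ and $\dot v\le0$.

- If $a<0$ or $v>w$, then $a\le0$, $\partial e/\partial v>0$, and $\partial e/\partial w\le0$. Decrease $w$ and determine $v$ from $e=b$. If $v=0$, it remains zero.
- If $a\ge0$ and $0<v\le w$, decrease $v$ and $w$ at the same rate.
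- If $a\ge0$ and $v=0$, then $w^2>a$. Decrease $w$ alone.

In all cases, $\dot p=-(3w^2+v-a)+w\dot v<0$, which gives (T2).

Now take any $z\in S$ and $\xi=(\dot a,\dot b)\in T^C_{D_V}(a,b)$. Define $(\dot v,\dot w)$ as follows.

- If $b>0$, then $v>0$ and $\partial e/\partial v>0$. Put $\dot w=0$ and find $\dot v$ from the linearized equality. The first inequality in (3.1) can be active only when $a=0$ and $v>w$; its linearization is then $\dot a\le0$.
- If $b=0$ and $a<0$, then $v=0$. Put $\dot v=\dot b/a^2$ and $\dot w=0$.
- If $a=b=0$, put $\dot v=\dot w=0$.
- If $b=0$ and $a>0$, put $\dot v=0$ and $\dot w=\dot a/(2(w-v))$.

Each resulting direction belongs to $L(z)$. Suppose that $p(z)=0$. In the first three cases, $w=\dot w=0$, so $\dot p=0$. In the fourth, $\dot p=w(2w\dot w-\dot a)=0$. This proves (T3).

These formulas are linear in $\xi$, so the conclusion of (T4) holds at every $z\in S$. Hence, the lift is tight, and the proof of Proposition 1 also gives assertion (1).

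For $i\in I_{00}$, we have $v_i=w_i=0$ at a stationary point. The multipliers of the four constraints in (3.1) are $\mu^H_i,\mu^G_i,0,0$. With the other variables fixed, the Lagrangian equals a constant plus

$$w_i^3+v_iw_i+\mu_i^H(\max\{0,v_i-w_i\})^2-\mu_i^G(\max\{0,w_i-v_i\})^2.$$

The two second derivatives are $2\mu_i^H$ and $-2\mu_i^G$. Since $\mu_i^G\ge0$, assertion (2) follows.

Finally, let $(\bar u,\bar v,\bar w)$ be a zero of $p$ on $S$ with $\bar u=(\bar a,\bar b)\ne0$. At nearby points of $S$,

$$|v-\bar v|+|w-\bar w|=O(\|u-\bar u\|+p). \tag{3.3}$$

Indeed, if $\bar a\le0$, then $\bar w=0$ and $\bar v-\bar a>0$, so $w=O(p)$. By the implicit function theorem, $v$ is a Lipschitzian function of $(a,b,w)$. If $\bar a>0$, then $w$ is bounded away from zero, so both $v$ and $w^2-a$ are $O(p)$. Squaring (3.3) and using $p^2\le p$ for small $p$, we obtain assertion (3). The theorem is proved.

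**Example 1.** Let $f(x)=(x_1+1)^2+(x_2-1)^2$, $G(x)=x_1$, and $H(x)=x_2$, as in [6, Example 2]. For $c\ge2$, lift (1.6) has a global solution over the nonstationary point $(-1,0)$. The only weakly stationary point is the true solution $(-1,1)$. Hence, (3.2) has exactly one stationary point, and it lies over that solution.

## 4. TIGHT LIFTS OF ARBITRARY DISJUNCTIVE SETS

The general construction needs two auxiliary facts.

**Lemma 1.** *Let $X$ be a disjunctive set, and let $x\in X$.*

(1) *Near $x$, the set $X$ coincides with $x+T_X(x)$.*

(2) *The Clarke tangent cones of $X$ are polyhedral and finite in number. Moreover, $T^C_X(x)\subset T^C_X(x')$ for all $x'\in X$ close to $x$.*

(3) *If $X$ is a finite union of polyhedral convex cones, then $X$ coincides with $T_X(x)$ near $x$, $\pm x\in T^C_X(x)$, and $X+T^C_X(0)\subset X$.*

**Proof.** Assertion (1) holds for each polyhedron and hence for their union.

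The cones $T_X(x')^\circ$ are polyhedral and finite in number. The limiting normal cone at $x$ is the union of those that occur in every neighborhood of $x$, and no others occur sufficiently close to $x$. Taking polars gives assertion (2).

If $X$ is the union of cones $P_i$, then $T_X(x)$ is the union of the sets $P_i+\mathbb Rx$ with $x\in P_i$. This gives the first two claims in (3). If $\xi\in T^C_X(0)$, then $x/k+\xi^k/k\in X$ for some $\xi^k\to\xi$. Therefore, $x+\xi\in X$. The lemma is proved.

**Lemma 2.** *Let $X$ be a finite union of polyhedral convex cones, and let $P\subset X$ be a polyhedral convex cone. There is $\varepsilon>0$ such that, for every $x\notin X$, some $x'\in X$ satisfies*

$$\operatorname{dist}(x,P+T^C_X(x'))>\varepsilon\|x-x'\|.$$

**Proof.** Let $M$ be the largest subspace such that $X+M=X$. We use induction on its codimension. If the codimension is zero, then $X$ is the whole space and there is nothing to prove.

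Suppose that the assertion fails. Then there are $x^k\notin X$ such that

$$\operatorname{dist}(x^k,P+T^C_X(x'))\le\|x^k-x'\|/k\qquad\forall x'\in X. \tag{4.1}$$

This property is preserved by positive scaling of $x^k$ and by translation along $M$. We may therefore assume that the $x^k$ are unit vectors in $M^\perp$ converging to some $\bar x$.

Taking $x'=0$ in (4.1), we see that $\bar x$ belongs to the closed convex cone $P+T^C_X(0)$. By Lemma 1, this cone lies in $X$. Hence, $\bar x+P\subset X$, and $P$ is contained in $\tilde X=T_X(\bar x)$.

The set $\tilde X$ is invariant under translations by $M+\mathbb R\bar x$ and coincides with $X$ near $\bar x$. In particular, $x^k\notin\tilde X$ for large $k$. By the induction hypothesis, there are $\tilde\varepsilon>0$ and $\tilde x^k\in\tilde X$ such that

$$\tilde\varepsilon\|x^k-\tilde x^k\|<\operatorname{dist}(x^k,P+T^C_{\tilde X}(\tilde x^k))\le\|x^k-\bar x\|.$$

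The last inequality holds because $\bar x\in T^C_{\tilde X}(\tilde x^k)$. It follows that $\tilde x^k\to\bar x$. For large $k$, we then have $\tilde x^k\in X$ and $T^C_{\tilde X}(\tilde x^k)=T^C_X(\tilde x^k)$, which contradicts (4.1). The lemma is proved.

**Theorem 3.** *Every nonempty finite union $D$ of convex polyhedra has a tight lift with $C^\infty$ data.*

The idea is to write a point as a nonnegative combination of fixed rays. Each half-space of a finite family receives a number $\gamma_a\ge0$, and a ray can be used only if all half-spaces that it enters have $\gamma_a>0$. This number has two parts. The first is controlled by extra variables and opens one polyhedral piece at a time. The second is small and opens all Clarke tangent directions; Lemma 2 ensures that it admits no infeasible points.

**Proof.** *Step 1: normals and rays.* Write $D$ as a union of nonempty polyhedra $D_i$. Let $P_i\subset\mathbb R^{d+1}$ be the closed cone generated by $D_i\times\{1\}$, and put

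$$X=\bigcup_iP_i,\qquad \iota(u)=\frac{(u,1)}{\|(u,1)\|}.$$

In this proof, $x$ denotes a point of $\mathbb R^{d+1}$. The diffeomorphism $(u,\rho)\mapsto\rho\,\iota(u)$ maps $D\times(0,\infty)$ onto the part of $X$ with a positive last coordinate. Hence, $u\in D$ if and only if $\iota(u)\in X$, and $\iota'(u)T^C_D(u)\subset T^C_X(\iota(u))$.

By Lemma 1, the cones $P_i+T^C_X(x')$ are polyhedral and finite in number. Choose a finite spanning set $\mathcal A=-\mathcal A$ of unit vectors such that each of these cones has the form

$$\{\xi\mid\langle a,\xi\rangle\le0\ \ \forall a\in\mathcal A'\},\qquad\mathcal A'\subset\mathcal A. \tag{4.2}$$

Then choose a finite set $\mathcal R$ of unit vectors such that *every* cone of the form (4.2) is generated by the elements of $\mathcal R$ that it contains.

For $a\in\mathcal A$, the set $B_a=\{x\in X\mid a\in N^C_X(x)\}$ is closed by Lemma 1. There is $\varepsilon_0>0$ such that, for each $i$,

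$$\langle a,x\rangle\le\varepsilon_0\operatorname{dist}(x,B_a)\quad\forall a\in\mathcal A\cap P_i^\circ\qquad\Longrightarrow\qquad x\in X, \tag{4.3}$$

where the distance to the empty set is infinite. Indeed, take any $x'\in X$. Each vector $a$ in representation (4.2) of $P_i+T^C_X(x')$ lies in $P_i^\circ$ and satisfies $x'\in B_a$. Thus, the premise of (4.3) and Hoffman's bound give

$$\operatorname{dist}(x,P_i+T^C_X(x'))\le\mathrm{const}\cdot\varepsilon_0\|x-x'\|.$$

For small $\varepsilon_0$, Lemma 2 yields $x\in X$.

For $a\in\mathcal A$, $r\in\mathcal R$, and $w\in\mathbb R^{\mathcal R}$, define

$$A_{ar}=\max\{0,\langle a,r\rangle\},\qquad x_a^+=\max\{0,\langle a,x\rangle\},\qquad Rw=\sum_rw_rr,$$

$$\sigma(x)=\{a\mid x_a^+>0\},\qquad W(x)=\{w\ge0\mid Aw=x^+\}.$$

The elements of $W(x)$ are the decompositions of $x$ without cancellation, analogous to the conformal decompositions of [12]. Since $(Aw)_a-(Aw)_{-a}=\langle a,Rw\rangle$, every $w\in W(x)$ satisfies $Rw=x$. The set $W(x)$ is nonempty: it suffices to decompose $x$ along the generators of cone (4.2) with $\mathcal A'=\mathcal A\setminus\sigma(x)$.

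By Hoffman's bound, there is $\kappa>0$ such that

$$w\ge0,\ Rw=x\quad\Longrightarrow\quad Aw\ge x^+,\quad\operatorname{dist}(w,W(x))\le\kappa\|Aw-x^+\|_1. \tag{4.4}$$

The same bound shows that $W(\cdot)$ is Lipschitzian in the Hausdorff metric. Consequently, its least-norm element $w^*(x)$ is continuous in $x$.

*Step 2: auxiliary functions.* Put $\varphi(\tau)=\tau e^{-1/\tau}$ for $\tau>0$ and $\varphi(\tau)=0$ otherwise. Fix a nonincreasing $C^\infty$ function $\omega$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$.

Call a set $\nu\subset\mathcal A$ *admissible* if $\nu\cap P_i^\circ=\varnothing$ for some $i$. Subsets of admissible sets are admissible, and $\sigma(x)$ is admissible for $x\in X$. For $v\in\mathbb R^{\mathcal A}$, set

$$\pi(v)=\sum_{\nu\text{ not admissible}}\ \prod_{a\in\nu}v_a,\qquad \psi_a(v)=\begin{cases}\varphi(v_a)\,\omega(\pi(v/v_a)),&v_a>0,\\0,&v_a\le0.\end{cases}$$

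The functions $\psi_a$ are $C^\infty$, because the derivatives of the second factor grow at most polynomially in $1/v_a$. On the orthant $v\ge0$, they have three properties.

(i) The function $\psi_a$ is nonincreasing in each $v_b$ with $b\ne a$.

(ii) If the support of $v$ is admissible, then $\psi_a(v)=\varphi(v_a)$ for all $a$.

(iii) The support of $\psi(v)$ is admissible.

The first two are immediate. If the support $\nu$ of $\psi(v)$ were not admissible, an index $a\in\nu$ with the least $v_a$ would satisfy $\pi(v/v_a)\ge1$. Then $\psi_a(v)=0$, a contradiction.

Let $\varepsilon,\delta\in(0,1]$ be constants to be chosen later. Take $C^\infty$ functions $\chi_a$ with zero sets $B_a$ such that $0\le\chi_a\le\varepsilon$ and $\|\chi_a'\|\le\varepsilon$. In particular, $\chi_a(x)\le\varepsilon\operatorname{dist}(x,B_a)$. Define

$$\gamma_a=\psi_a(v)+\chi_a(x)(1+v_a),\qquad\Gamma_a=\varphi(v_a)+\chi_a(x)(1+v_a).$$

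For $r\in\mathcal R$, put

$$m_r(\gamma)=\Bigl(\sum_{a:\,A_{ar}>0}A_{ar}e^{1/\gamma_a}\Bigr)^{-1}$$

if all the $\gamma_a$ in this nonempty sum are positive, and put $m_r(\gamma)=0$ otherwise.

Let $\gamma_{\min}$ be the least of these $\gamma_a$. Where $\gamma_{\min}>0$, each derivative of $m_r$ is bounded by $e^{-1/\gamma_{\min}}$ times a polynomial in $1/\gamma_{\min}$. Hence, $m_r$ is $C^\infty$ and is bounded together with its gradient.

For $x\in X$, consider the cone

$$Q(x)=\{\xi\mid\langle a,\xi\rangle\le0\text{ for all }a\text{ with }x\in B_a\}.$$

It has the form (4.2) and contains $T^C_X(x)$. If $x\in B_a$, then $\langle a,x\rangle=0$ by Lemma 1(3). Therefore, $\chi_a(x)>0$ for $a\in\sigma(x)$, and each $w\in W(x)$ is supported in $Q(x)$. Moreover,

$$x\in X,\quad v\ge0,\quad r\in\mathcal R\cap Q(x)\qquad\Longrightarrow\qquad m_r(\gamma)>0, \tag{4.5}$$

because $A_{ar}>0$ then implies $\chi_a(x)>0$.

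Finally, introduce variables $t\in\mathbb R^{\mathcal R}$. From now on,

$$x=\iota(u),\qquad w_r=t_rm_r(\gamma),\qquad E=\sum_rt_r+\sum_a\Gamma_a+\delta\|w\|^2$$

are regarded as smooth functions of $(u,t,v)$. For $t,v\ge0$, the definition of $m_r$ gives

$$\sum_{r:\,m_r>0}t_r=\sum_{a:\,\gamma_a>0}(Aw)_a\,e^{1/\gamma_a},\qquad (Aw)_a=0\ \text{ if }\gamma_a=0. \tag{4.6}$$

*Step 3: the distinguished point over $u\in D$.* Let $\beta:\mathbb R_+\to\mathbb R_+$ be the inverse of the increasing function $\tau\mapsto\tau^2e^{-1/\tau}$, with $\beta(0)=0$. Define $v^*\ge0$ by the equations

$$\Gamma_a=\max\{\chi_a(x),\beta(x_a^+)\},\qquad a\in\mathcal A. \tag{4.7}$$

As a function of $v_a\ge0$, $\Gamma_a$ increases strictly from $\chi_a(x)$ to infinity. Thus, $v^*$ is well defined and continuous in $u$. Its support lies in $\sigma(x)$, so $\gamma=\Gamma$ by (ii).

Put $t_r^*=w_r^*(x)/m_r(\gamma)$ if $w_r^*(x)>0$, and $t_r^*=0$ otherwise. This is legitimate by (4.5). The number $t_r^*$ is the sum over $a$ of the terms $A_{ar}w_r^*e^{1/\gamma_a}$, understood as zero when $\gamma_a=0$. Each term is continuous where $\gamma_a>0$, and there (4.7) gives

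$$\sum_rA_{ar}w_r^*e^{1/\gamma_a}=x_a^+e^{1/\gamma_a}\le\gamma_a^2.$$

Hence, the terms are also continuous where $\gamma_a=0$, and $t^*$ is continuous on $D$.

Since $x_a^+\le1$ and $\beta(1)<2$, we have $\gamma_a\le2$. Therefore, $E(u,t^*,v^*)\le C-1$, where

$$C=6|\mathcal A|+\max_{\|x\|=1}\|w^*(x)\|^2+1.$$

*Step 4: the constraints.* The extra variable is $y=(t,v,\rho)$, where $\rho\in\mathbb R$. Define $S$ by

$$\iota(u)-Rw=0,\qquad\rho\,(C-E)=1,\qquad t\ge0,\quad v\ge0,\quad\rho\ge0. \tag{4.8}$$

Step 3 provides a continuous mapping $\bar y(u)=(t^*,v^*,\rho^*(u))$ on $D$ whose graph lies in $S$, with $0<\rho^*\le1$.

On $S$, we have $E<C$. Hence, $\sum_rt_r<C$, and $v_a\le C_1$ and $\|w\|\le C_1$ for a constant $C_1$ independent of $\varepsilon$ and $\delta$. Fix $\delta$ so that $2\delta\kappa C_1<1$.

At a point of $S$, relations (4.4) and (4.6) and the inequality $e^{-1/\tau}\le\tau$ give

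$$\langle a,x\rangle\le(Aw)_a\le C\gamma_a.$$

By (iii), there is an $i$ such that $\psi_a(v)=0$ for all $a\in\mathcal A\cap P_i^\circ$. For these $a$,

$$\langle a,x\rangle\le C(1+C_1)\,\varepsilon\operatorname{dist}(x,B_a).$$

If $C(1+C_1)\varepsilon\le\varepsilon_0$, then $x\in X$ by (4.3). Thus, the projection of $S$ is exactly $D$.

To verify LICQ, consider directions with $\dot v=0$ and $\dot t=\alpha t$, where $\alpha\in\mathbb R$. They leave all active bounds unchanged. The derivative of the first equation in (4.8) along such a direction is

$$\dot x-\alpha x-J\dot x.$$

Here, $\dot x=\iota'(u)\dot u$ ranges over $x^\perp$. The operator $J$ arises from the functions $\chi_a$, and $\|J\|\le\mathrm{const}\cdot\varepsilon$ uniformly on $S$.

Choose $\varepsilon$ so small that also $\|J\|\le1/2$. The mapping $(\dot x,\alpha)\mapsto\dot x-\alpha x$ is an isometry onto $\mathbb R^{d+1}$, so the above derivative is onto. The variable $\rho>0$ enters only the second equation, with derivative $C-E>0$. This proves LICQ.

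*Step 5: descent in the fibers.* We claim that every $z\in S_u$ other than $(u,\bar y(u))$ is the starting point of a smooth curve in $S_u$ with $\dot E<0$. Along the curves below, $u$ is fixed and $\rho=1/(C-E)$.

(a) If $t_r>0$ and $m_r=0$ for some $r$, decrease $t_r$. This leaves $w$ unchanged and decreases $E$. We may thus assume that $t_r=0$ whenever $w_r=0$.

(b) Let $w\ne w^*(x)$. Take $\tilde w$ to be the projection of $w$ on $W(x)$ if $w\notin W(x)$, and $\tilde w=w^*(x)$ otherwise. By (4.5), both $w$ and $\tilde w$ are supported where $m_r>0$. Keeping $v$ fixed, we can therefore change $t$ so that $w$ moves linearly toward $\tilde w$. By (4.4) and (4.6),

$$\dot E\le-\|Aw-x^+\|_1+2\delta\langle w,\tilde w-w\rangle.$$

If $w\notin W(x)$, the right-hand side is at most $-(1-2\delta\kappa C_1)\|Aw-x^+\|_1<0$. If $w\in W(x)$, it is negative because $\|\tilde w\|<\|w\|$.

In the remaining cases, $w=w^*(x)$. We vary $v$ and keep $w$ fixed by setting $t_r=w_r/m_r(\gamma)$ on the support of $w$. Along such curves,

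$$E=\sum_{a\in\sigma(x)}x_a^+e^{1/\gamma_a}+\sum_a\Gamma_a+\mathrm{const}.$$

(c) If $v_b>0$ for some $b\notin\sigma(x)$, decrease $v_b$. Then $\dot\Gamma_b<0$, while $\dot\gamma_a\ge0$ for $a\in\sigma(x)$ by (i). Hence, $\dot E<0$.

(d) Let the support of $v$ lie in $\sigma(x)$. On this face of the orthant, $\gamma=\Gamma$ by (ii). Since $z\ne(u,\bar y(u))$, equality (4.7) fails for some $a\in\sigma(x)$. For this $a$,

$$\frac{\partial E}{\partial v_a}=\Bigl(1-\frac{x_a^+e^{1/\Gamma_a}}{\Gamma_a^2}\Bigr)\bigl(\varphi'(v_a)+\chi_a(x)\bigr).$$

The second factor is positive, and the first has the sign of $\Gamma_a-\beta(x_a^+)$. If $\Gamma_a$ exceeds the right-hand side of (4.7), then $v_a>0$, and we decrease $v_a$. Otherwise, $\Gamma_a<\beta(x_a^+)$, and we increase $v_a$. In either case, $\dot E<0$, which proves the claim.

The set $\{z\in S_u\mid\rho\le1\}$ is nonempty and compact. By the claim, $(u,\bar y(u))$ is the only minimizer of $\rho$ on $S_u$.

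*Step 6: the penalty term.* Let $\lambda\ge0$ be a $C^\infty$ function whose zero set is the closed set $\{(u,\tau)\mid u\in D,\ \tau\le\rho^*(u)\}$. Put

$$p(z)=\int_0^\rho\lambda(u,\tau)\,d\tau+\varphi(\rho-1).$$

The last term makes the lift coercive. On the graph of $\bar y$, we have $p=0$. We also have $p'=0$ there, because $p\ge0$ on the whole half-space $\rho>0$. At every other point of $S$, both $p$ and $\partial p/\partial\rho$ are positive. Together with Step 5, this gives (T1) and (T2).

To prove (T3), let $z\in S_u$ and $\xi\in T^C_D(u)$. Since $\iota'(u)\xi\in Q(x)$, we can write $\iota'(u)\xi=Rc$, where $c\ge0$ is supported in $Q(x)$. Take $\dot u=\xi$ and $\dot v=0$, and let $\dot m_r$ be the resulting derivative of $m_r$. Set

$$\dot t_r=\frac{c_r-t_r\dot m_r}{m_r}\quad\text{if }m_r>0,\qquad\dot t_r=0\quad\text{if }m_r=0.$$

If $m_r=0$, then $c_r=0$ by (4.5), and $\dot m_r=0$ because $m_r$ is nonnegative. Hence, $\dot w=c$. Also, $\dot t_r\ge0$ whenever $t_r=0$. Finding $\dot\rho$ from the second equation in (4.8), we obtain a direction in $L(z)$. Since $p'$ vanishes at the zeros of $p$ on $S$, property (T3) follows.

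*Step 7: property* (T4). Choose vectors $e_1,\dots,e_k$ that include a basis of each of the finitely many subspaces $\ell_D(u)$. By Lemma 1, the set $\{u\in D\mid e_j\notin\ell_D(u)\}$ is closed. Let it be the zero set of a bounded $C^\infty$ function $\lambda_j\ge0$.

The flow of the vector field $\lambda_je_j$ preserves $D$. Indeed, on a nonconstant trajectory, the set of times spent in $D$ is closed, and it is open by Lemma 1(1). For $\theta\in\mathbb R^k$, let $\Theta_\theta$ be the composition of these flows at the times $\theta_1,\dots,\theta_k$. It is a diffeomorphism that maps $D$ onto itself.

Append $\theta$ to the extra variables, replace $u$ by $\Theta_\theta(u)$ in (4.8) and in $p$, and add $\|\theta\|^2$ to the penalty term. The change of variables

$$(u,y,\theta)\longmapsto(z,\theta),\qquad z=(\Theta_\theta(u),y),$$

is a diffeomorphism that maps the new feasible set onto $S\times\mathbb R^k$. Therefore, LICQ, coercivity, (T1), and (T3) persist, with the distinguished point $(\bar y(u),0)$. Property (T2) persists where $p(z)>0$, since $\theta$ can be kept fixed.

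Let $p(z)=0$ and $\theta\ne0$. Put $u(\tau)=\Theta_{(1-\tau)\theta}(u)$. The new penalty term decreases strictly along the continuous curve

$$\tau\longmapsto\bigl(u,\ \bar y(u(\tau)),\ (1-\tau)\theta\bigr),\qquad 0\le\tau\le1.$$

The smooth family $\Theta_{(1-\tau)\theta}\circ\Theta_\theta^{-1}$ preserves $D$, so $\dot u(0)\in T^C_D(u(0))$. By (T3), $\dot u(0)$ extends to $\zeta\in L(z)$ with $\langle p'(z),\zeta\rangle=0$. In the variables $(u,y,\theta)$, the direction $(\zeta,-\theta)$ has a zero $u$-component, and the derivative of the new penalty term along it is $-2\|\theta\|^2$. This completes the verification of (T2).

Finally, let $\theta=0$ and $\xi\in\ell_D(u)$. Choose $\dot\theta$ so that $\xi+\sum_j\dot\theta_j\lambda_j(u)e_j=0$. The direction $(\xi,0,\dot\theta)$ gives $\dot z=0$, which proves (T4). The theorem is proved.

The polyhedral structure cannot be dropped from Theorem 3, even for convex sets.

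**Example 2.** Let $D=\{u\in\mathbb R^3\mid u_3\ge(u_1^2+u_2^2)^{1/2}\}$. For any regular lift preserving local solutions, Theorem 1 gives a point $z$ over the origin with $\Lambda(z)\supset N^C_D(0)=-D$. Since $\Lambda(z)$ is a polyhedron, the inclusion is strict. Thus, $D$ has no tight lift.

## 5. LIMITS OF LIFTING FOR VANISHING CONSTRAINTS

Theorem 1 leaves open the possibility of obtaining more than weak stationarity by tolerating parasitic local solutions. For complementarity constraints, this can be done.

**Example 3.** The system

$$y(y-1)=0,\qquad ya+(1-y)b=0,\qquad a+b\ge0$$

with $p=0$ is a regular, coercive, exact lift of $\{(a,b)\ge0\mid ab=0\}$. Away from the origin, the sets $\Lambda(z)$ equal the Clarke normal cones. Over the origin, their union is $\{\mu\mid\min\{\mu_1,\mu_2\}\le0\}$, which is smaller than the Clarke normal cone $\mathbb R^2$.

For vanishing constraints, no such exchange is possible. The next theorem also explains the restriction $I_{00}=\varnothing$ in Theorem 2(3).

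**Theorem 4.** *Let a regular, coercive, exact lift of $D_V$ guarantee weak stationarity, that is, let $\Lambda(z)\subset N^C_{D_V}(u)$ for all $z=(u,y)\in S$. Then the following assertions hold.*

(1) *For every $u\in D_V$, there is $z\in S_u$ with $\Lambda(z)=N^C_{D_V}(u)$.*

(2) *The lifted problem for $\|u\|^2\to\min$, $u\in D_V$, has a global solution at which quadratic growth fails.*

**Proof.** Let $K(z)$ be the projection of $L(z)$ on the $u$-space. It is a convex subcone of $T_{D_V}(u)$. A zero of $p$ on $S$ minimizes $p$ there, so $\Lambda(z)\supset K(z)^\circ$ at such a point. This proves assertion (1) for $u\ne0$, where the contingent and Clarke cones coincide.

Let $Z=\{z\in S_0\mid p(z)=0\}$, which is a nonempty compact set. We first show the following.

$(*)$ *No nonempty subset $Z_1$ that is both open and closed in $Z$ satisfies $(1,0)\in K(z)$ for all $z\in Z_1$.*

Suppose that such a subset exists. Take a compact neighborhood $U$ of $Z_1$ in $S$ with $U\cap Z=Z_1$. For $\tau>0$, let $z^\tau=(u^\tau,y^\tau)$ minimize

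$$\|u-(-\tau,\tau)\|^2+p(z)$$

on $U$. The minimum is at most $2\tau^2$, so all limit points of $z^\tau$ as $\tau\to0+$ lie in $Z_1$. For small $\tau$, the point $z^\tau$ is therefore a local minimizer on $S$, and

$$2\bigl((-\tau,\tau)-u^\tau\bigr)\in\Lambda(z^\tau)\subset N^C_{D_V}(u^\tau).$$

The first component of every Clarke normal is nonnegative. Hence, the first component of $u^\tau$ is at most $-\tau$. The first and third rows of the table in Section 1 now give $u^\tau=(-\tau,\tau)$.

Pass to a sequence along which $z^\tau\to z\in Z_1$, and take $\zeta\in L(z)=T^C_S(z)$ projecting to $(1,0)$. Then $z^\tau+2\tau\zeta+o(\tau)\in S$. The projection of this point is $(\tau,\tau)+o(\tau)$, which lies outside $D_V$. This contradiction proves $(*)$.

By exactness and coercivity, there are zeros $z^k$ of $p$ over points $(\tau_k,0)$, with $\tau_k\to0+$, that converge to some $\bar z\in Z$.

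Suppose that $K(z)\not\subset\mathbb R_-\times\{0\}$ for every $z\in Z$. For $j=1,2$, let $Z_j$ consist of the points $z\in Z$ for which $K(z)$ contains a vector with a positive $j$th component. Since $K(z)$ is a convex subcone of $D_V$, these two sets cover $Z$ and are disjoint. For the same reason, $(1,0)\in K(z)$ on $Z_1$.

Both sets are open in $Z$, because tangent vectors to $S$ are limits of tangent vectors at nearby points. By the same property and the inclusion $K(z^k)\subset\mathbb R\times\{0\}$, we have $\bar z\notin Z_2$. Thus, $Z_1\ne\varnothing$, contrary to $(*)$.

Consequently, $K(z)\subset\mathbb R_-\times\{0\}$ for some $z\in Z$. At this point, $\Lambda(z)\supset N^C_{D_V}(0)$, which proves assertion (1).

The set of global solutions in assertion (2) is $Z$. If quadratic growth held at $\bar z$, then $\bar z$ would be isolated in $Z$, and we would have $\|z^k-\bar z\|=O(\tau_k)$. A limit point of $(z^k-\bar z)/\tau_k$ would then belong to $L(\bar z)$ and project to $(1,0)$. This contradicts $(*)$ with $Z_1=\{\bar z\}$. The theorem is proved.

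Thus, parasitic solutions are not inherent in lifting, whereas weak stationarity is, in the precise sense of Theorems 1 and 4. Any method whose limit points are stationary for a tight lifted problem yields weakly stationary points of the original problem. Theorem 3 is an existence result: for blocks of a fixed type, the number of extra variables is linear in the number of blocks, but it may be large for a single block. For MPVCs, problem (3.2) needs two extra variables per vanishing constraint. Its numerical performance has not been tested here.
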